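# Sparse Recovery with Arbitrarily Coherent Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for basis pursuit with non-linear Fourier features and random high-dimensional inputs require separated frequencies. We show that for non-negative coefficients no separation is needed. For Gaussian inputs in $\mathbb R^d$ and any set of $N$ distinct frequencies, $D^C(d+\ln N)$ data points suffice to recover every non-negative $D$-sparse coefficient vector exactly. Here $C$ is an absolute constant, so the bound does not depend on the kernel matrix. The guarantee is stable under noise. It extends to a continuum of frequencies, and to complex coefficients whose phases differ only between distant active frequencies. We also construct frequency sets for which basis pursuit needs order $D^2d$ data points, so a super-linear dependence on $D$ is unavoidable.

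**Keywords:** Fourier features, basis pursuit, coherence, non-negativity, super-resolution.

## 1. Introduction

A learner who receives independent samples $(x_i,y_i)$ of an unknown function has no control over where the inputs fall. Suppose the function is a combination of $D$ out of $N$ non-linear Fourier features (NFFs) [1]. How many samples does $\ell_1$-minimization need to find the coefficients?

Özçelikkale [2] gave an answer in terms of the kernel matrix $K$ that the input distribution induces on the frequencies. For random signs and $K$ close to the identity, order $D\ln^2N$ samples suffice. That theorem requires $\lambda_{\min}(K)\ge\sqrt{2D\ln(6N/\delta)}\,k_{\max}$, where $k_{\max}$ is the largest off-diagonal modulus in $K$ and $\delta$ is the failure probability. A single pair of close frequencies violates this condition.

This article removes the kernel matrix from the answer in the setting of the experiments in [2], namely Gaussian inputs and non-negative coefficients. The same convex program succeeds for every frequency set, with a number of samples that is polynomial in $D$ and linear in $d+\ln N$.

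*Related work and contributions:* Later analyses of sparse random feature models also work with nearly orthogonal features [3, 4]. Off-the-grid compressed sensing and compressive clustering allow a coherent dictionary, but require the active frequencies to be separated [5, 6, 7].

It is classical that non-negativity can replace separation when the measurements are suitably structured [8, 9, 10]. The multivariate result of [11] uses tensor-product measurements, whose number is exponential in $d$. The gap-free interpolation algorithm of [12] is one-dimensional and chooses its own inputs. Gaussian inputs in high dimension have no such structure, since they are far from each other and from the origin.

For general ill-conditioned designs, $\ell_1$-methods can need order $N$ samples [13]. A sign constraint does not help there, because one can append the negated columns. The positive result of [14] for arbitrary designs assumes a uniformly random support. We know of no earlier guarantee for random inputs that is free of separation, covers every support, and is polynomial in the dimension.

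The main new ingredient is an approximation theorem (Thm. 5.2). If a Fourier feature is within distance $\rho$ of the span of $D$ given features, then it is within $D^{O(1)}\rho^3$ of one fixed space of dimension $D^{O(1)}$.

Several tools are borrowed:

- The quadratic form in Section 5.1 is the classical subspace certificate behind MUSIC [15].
- The shift argument in Section 5.2 follows the self-correction idea of [16].
- Lemma 5.1 is a regularized form of Forster's theorem [17], related to the reweighting in [18].
- Section 5.3 is in the spirit of the small-ball method [19].
- The lower bound uses the sample spaces of [20], which were applied to cubature in [21].

*Notation:* We write $j=\sqrt{-1}$ and $e_\omega(x)=e^{-j\omega^{\mathrm T}x}$. The Euclidean norm is $\|\cdot\|$. For a probability measure $q$, the integral of $f$ is $qf$. Constants in $O(\cdot)$ are absolute.

## 2. Signal Model and Problem Statement

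Let $\Omega\subset\mathbb R^d$ be a set of frequencies. For a finitely supported $\theta\in\mathbb C^\Omega$, put
$$f_\theta(x)=\sum_{\omega\in\Omega}\theta_\omega e_\omega(x).$$
The true vector $\bar\theta$ has at most $D$ non-zero entries. We observe $y_i=f_{\bar\theta}(x_i)$ for $i=1,\dots,M$. The inputs are independent with law $p=\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ is arbitrary. As in [2], the estimator is basis pursuit over complex vectors:
$$\min_\theta\ \|\theta\|_1\quad\text{s.t.}\quad f_\theta(x_i)=y_i,\quad i=1,\dots,M.\tag{1}$$
No sign constraint is imposed in (1). We ask how large $M$ must be for $\bar\theta$ to be its unique minimizer.

## 3. Performance Guarantees

### 3.1 Preliminaries: Kernel Matrices and Aligned Vectors

The kernel matrix has entries $\exp(-\frac12\|\Sigma^{1/2}(\omega-\omega')\|^2)$. We assume nothing about it. The set $\Omega$ enters our bounds only through a size parameter $H$, for which either of the following may be used:
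$$H=\ln N\quad\text{if }|\Omega|=N,\qquad\qquad H=d\ln\big(d(R+2)\big)\quad\text{if }\sup_{\omega\in\Omega}\|\Sigma^{1/2}\omega\|\le R.$$
In the second case $\Omega$ may be a continuum.

Let $J$ be a positive integer. We call $\bar\theta$ *$J$-aligned* if there are points $z_1,\dots,z_J$ with $z_l^{\mathrm T}\Sigma^{-1}z_l\le\ln J$, and numbers $|c_l|\le1$, such that $g(\omega)=\sum_lc_le_\omega(z_l)$ satisfies
$$|g(\omega)|\le1\quad\text{and}\quad g(\omega)\bar\theta_\omega=|\bar\theta_\omega|\qquad\text{for all }\omega\in\Omega.\tag{2}$$
Condition (2) certifies that $\bar\theta$ would be one of the minimizers of (1) if we could choose the inputs to be $z_1,\dots,z_J$. It asks for no strict inequality and no curvature. Every non-negative vector is $1$-aligned, with $z_1=0$ and $g\equiv1$.

### 3.2 Main Result: Recovery without Conditions on the Kernel Matrix

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $\Omega\subset\mathbb R^d$ be any set of $N$ distinct frequencies, let $D\ge2$ and $\delta\in(0,1)$, and let*
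$$M\ge D^C\big(d+\ln(N/\delta)\big).\tag{3}$$
*Then, with probability at least $1-\delta$, every non-negative $D$-sparse vector $\bar\theta$ is the unique minimizer of (1) for its own data.*

This follows from a more general statement.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Fix $S\subset\Omega$ with $|S|\le D$, put $P=\max(2,D,J)$, and let*
$$M\ge P^C\big(d+H+\ln(1/\delta)\big).$$
*With probability at least $1-\delta$, the following holds for all $J$-aligned $\bar\theta$ supported in $S$, all finitely supported $\theta\in\mathbb C^\Omega$ and all $\eta\ge0$. If*
$$\|\theta\|_1\le\|\bar\theta\|_1+\eta\quad\text{and}\quad\frac1M\sum_{i=1}^M|f_\theta(x_i)-f_{\bar\theta}(x_i)|\le\eta,\tag{4}$$
*then*
$$p\big(|f_\theta-f_{\bar\theta}|>P^C\eta\big)\le\frac1P\quad\text{and}\quad\|\theta\|_1\ge\|\bar\theta\|_1-P^C\eta.\tag{5}$$
*In particular, $\bar\theta$ is the unique minimizer of (1).*

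The proofs are given in Section 5. They favour short arguments over good exponents, and the resulting $C$ is large. Section 3.3 shows that it cannot be smaller than $2$.

**Remark 3.1.** Suppose the responses carry arbitrary errors of mean absolute value at most $\eta/2$. Minimizing $\|\theta\|_1$ subject to a mean absolute residual of at most $\eta/2$ gives a vector that satisfies (4). Thus noise amplification is also bounded independently of $K$. Since $D$ is only an upper bound on the sparsity, the exceptional probability in (5) can be lowered at polynomial cost.

**Remark 3.2.** Suppose the input density is at least $c$ times a centred Gaussian density. Each input is then a Gaussian draw with probability $c$, and extra data cannot destroy uniqueness. So Thm. 3.1 holds with $2/c$ times as many data points and failure probability $2\delta$.

For the isotropic Cauchy law, whose kernel is $e^{-\|\omega-\omega'\|}$, one may take $c=1/(2\sqrt d)$. Indeed, its ratio to the standard Gaussian density is smallest at $\|x\|^2=d$, where Stirling's formula gives this bound.

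**Remark 3.3.** In bounded dimension, alignment is also necessary for stable recovery. Let $\Omega$ be finite, and suppose (4) always implies $\|\theta\|_1\ge\|\bar\theta\|_1-\Lambda\eta$. Then $\bar\theta$ minimizes $\|\theta\|_1+\frac\Lambda M\sum_i|f_\theta(x_i)-y_i|$. The optimality condition is (2) with $z_i=x_i$ and $|c_i|\le\Lambda/M$. By repeating points, $\bar\theta$ is $J$-aligned for every integer $J\ge\max\{M+\Lambda,\ \max_i\exp(x_i^{\mathrm T}\Sigma^{-1}x_i)\}$. For fixed $d$, this threshold is polynomial in $M$ and $\Lambda$ with high probability.

**Example 3.1.** Let $\bar\theta$ be complex and $D\ge2$. Suppose $\|\Sigma^{1/2}(\omega-\omega')\|\ge8D^5$ whenever $\omega$ and $\omega'$ are active and their coefficients have different phases. Then $\bar\theta$ is $(8D^4+1)$-aligned, as shown in Section 5.5, so Thm. 3.2 applies with $P=D^{O(1)}$. Active frequencies of equal phase, and all inactive frequencies, may be arbitrarily close.

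### 3.3 Comparison with the Guarantees for Nearly Orthogonal Features

The bound of [2] is linear in $D$. That rate does not extend to general kernel matrices.

**Theorem 3.3.** *Let $\ell\ge0$ be an integer, let $d\ge\max(2,2\ell+1)$ be a power of two, and let $\Sigma=I$ and $\delta\in(0,1)$. There are a set $\Omega$ of at most $4d^{2\ell+1}$ frequencies and a non-negative vector $\bar\theta$ with at most $D=4d^\ell$ non-zero entries such that the following holds. If*
$$M\le\binom d{2\ell+1},$$
*then with probability at least $1-\delta$ the data are fitted exactly by a non-negative vector of strictly smaller $\ell_1$-norm than $\bar\theta$.*

The proof is given in Section 5.6.

**Example 3.2.** For $\ell=0$, a $4$-sparse vector needs more than $d$ data points, so the term $d$ in (3) is necessary. For fixed $\ell\ge1$, the lower bound has order $D^2d$, which forces $C\ge2$. For $\ell=1$ it has order $D^3$. Adding a non-negativity constraint to (1) does not help in any of these cases.

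## 4. Conclusions

For Gaussian inputs and non-negative coefficients, the number of data points needed by basis pursuit is bounded independently of the kernel matrix. It is polynomial in the sparsity, linear in the dimension and logarithmic in the number of features. Coherence does have a price, since order $D^2d$ data points can be necessary. We have not determined the optimal exponent of $D$, and the gap between our two bounds is large.

## 5. Appendix

We first state the three results from which Thm. 3.2 follows. They are proved in Sections 5.1–5.3 and combined in Section 5.4.

By a linear change of variables we take $\Sigma=2I$. Then $p$ is the law of $a-a'$ for independent $a,a'$ with law $\gamma=\mathcal N(0,I)$. We replace $D$ by $P$, so that $D\ge2$ and $J\le D$, and we may assume $S\ne\emptyset$.

Let $V=\operatorname{span}\{e_\omega:\omega\in S\}$, and let $U\supset S$ be a subspace of $\mathbb R^d$ of dimension $m=\min(d,D)$. Let $p_M$ be the empirical law of the inputs, and write $h=f_\theta-f_{\bar\theta}$. Set
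$$L=10^5D^3,\qquad b=L^{-3},\qquad\beta=\frac{b^2}{81},\qquad n=\frac{8D}\beta=648DL^6,\qquad\alpha=\frac1{256D^3n^4}.\tag{6}$$
We measure the distance from a feature to $V$ after discarding a small set of inputs:
$$\rho(\omega)=\inf\{t>0:\ \gamma(|e_\omega-v|>t)\le\beta\text{ for some }v\in V\},\qquad\mathcal E(\theta)=\sum_\omega|\theta_\omega|\rho(\omega)^2.$$
Note that $\rho=0$ on $S$.

**Theorem 5.1.** *Let $\bar\theta$ be $J$-aligned and supported in $S$, and let $\|\theta\|_1\le\|\bar\theta\|_1+\eta$. If $p(|h|>t)\le16\alpha$, then*
$$\mathcal E(\theta)\le8n^2(Dt+\eta)\quad\text{and}\quad\|\theta\|_1\ge\|\bar\theta\|_1-2nDt.$$

This controls a competing feature only through $\rho^2$, while the feature differs from $V$ at order $\rho$. The next result closes that gap.

**Theorem 5.2.** *There are a Borel set $G$ with $p(G^c)\le\alpha$, a space $W$ of bounded Borel functions with $\dim W\le D^{O(1)}$, and a number $1\le B\le D^{O(1)}$ with the following property. For every $\xi\in U$, some $w_\xi\in W$ satisfies*
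$$\sup_G|e_\xi-w_\xi|\le B\rho(\xi)^3.$$

It allows us to pass from the sample to the population.

**Theorem 5.3.** *Let $\kappa=32Dn^2$, and let $M\ge D^C(d+H+\ln(1/\delta))$ for a large absolute constant $C$. With probability at least $1-\delta$, the following holds for all $\bar\theta$ supported in $S$, all $\theta$ and all $t>0$. If $\mathcal E(\theta)\le\kappa t$ and $p_M|h|\le\alpha t$, then $p(|h|>2t)\le14\alpha$.*

We use two elementary Gaussian facts. For $q=\mathcal N(0,\Gamma)$, the Cauchy–Schwarz inequality applied to the likelihood ratio gives
$$q(E-y)\le e^{y^{\mathrm T}\Gamma^{-1}y/2}\,q(E)^{1/2}.\tag{7}$$
By unimodality, the density of $\mathcal N(0,\sigma^2)$ reduced modulo $2\pi$ is at most
$$\frac1{\sqrt{2\pi}\,\sigma}+\frac1{2\pi}.\tag{8}$$

### 5.1 Proof of Thm. 5.1

Draw auxiliary points $a_1,\dots,a_n$ independently from $\gamma$, and put $\mathbf e_\omega=(e_\omega(a_l))_{l\le n}$. Let $\Pi$ be the orthogonal projector of $\mathbb C^n$ onto $\operatorname{span}\{\mathbf e_\omega:\omega\in S\}$. Write $D_0=\operatorname{tr}\Pi\le D$ and $r_\omega=\|(I-\Pi)\mathbf e_\omega\|$.

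We claim that for each fixed $\omega$,
$$\mathbb P\big(r_\omega\ge\rho(\omega)\big)\ge\tfrac12.\tag{9}$$
Add an independent point $a_0\sim\gamma$, and restrict the space $V+\mathbb Ce_\omega$ to $a_0,\dots,a_n$. The diagonal entries of the orthogonal projector onto this restriction are exchangeable and sum to at most $D+1$. So the entry of $a_0$ exceeds $1/2$ with probability at most $2(D+1)/(n+1)\le\beta/2$. When it does not,
$$|f(a_0)|^2\le\sum_{l=1}^n|f(a_l)|^2\qquad\text{for all }f\in V+\mathbb Ce_\omega.$$
By Markov's inequality, with probability at least $1/2$ over $a_1,\dots,a_n$, this fails only for a set of $a_0$ of measure at most $\beta$. Take $f=e_\omega-v$, where $v\in V$ is a least-squares fit to $e_\omega$ on $a_1,\dots,a_n$. The right side is then $r_\omega^2$, which proves (9).

Now define
$$Q(\omega)=\sum_{l\ne l'}\Pi_{ll'}\,e_\omega(a_{l'}-a_l)=\mathbf e_\omega^{\mathrm H}\Pi\mathbf e_\omega-D_0=n-D_0-r_\omega^2.$$
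Since $r_\omega^2\le n$ and $n\ge4D_0$, we have $|Q(\omega)|\le n-D_0-r_\omega^2/2$. Also $Q=n-D_0$ on $S$. With $c_i$, $z_i$ and $g$ from (2), put
$$T=\sum_{l\ne l'}\sum_{i\le J}\Pi_{ll'}\,c_i\,h(a_{l'}-a_l+z_i)=\sum_\omega(\theta_\omega-\bar\theta_\omega)\,g(\omega)\,Q(\omega).$$
Taking real parts and using (2) gives
$$\frac12\sum_\omega|\theta_\omega|r_\omega^2\le|T|+(n-D_0)\big(\|\theta\|_1-\|\bar\theta\|_1\big).\tag{10}$$

Each difference $a_{l'}-a_l$ has law $p$. By (7), each value of $h$ appearing in $T$ exceeds $t$ in modulus with probability at most $\sqrt{16D\alpha}=1/(4Dn^2)$. There are at most $Dn^2$ such values. Hence the event $F=\{|T|\le Dn^2t\}$ has probability at least $3/4$.

Evaluating (10) at one outcome in $F$ gives the second assertion. For the first, multiply (10) by $1_F$ and take expectations. By (9), $\mathbb E[r_\omega^21_F]\ge\rho(\omega)^2/4$. Therefore $\mathcal E(\theta)/8\le Dn^2t+n\eta$. ∎

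### 5.2 Proof of Thm. 5.2

All functions in this section depend only on the component of $x$ in $U$. We therefore work in $U\cong\mathbb R^m$, and keep the symbols $\gamma$ and $p$ for the marginals. The following lemma replaces an exceptional set that depends on the function by one that does not.

**Lemma 5.1.** *There is a closed set $G_0$ with $\gamma(G_0^c)\le4Db$ such that every $f\in V$ with $\gamma(|f|>t)\le b$ satisfies $|f|\le t/\sqrt b$ on $G_0$.*

*Proof.* Let $\psi(x)$ be a column vector whose entries form a basis of $V$. A non-zero element of $V$ is bounded and vanishes only on a null set. By compactness, there is $c>0$ with $\gamma(|u^{\mathrm H}\psi|\ge c)\ge3/4$ for all unit vectors $u$. For Hermitian $A\succ0$, it follows that
$$\Phi(A):=2b\ln\det A-\int\ln(1+\psi^{\mathrm H}A\psi)\,d\gamma\ \le\ 2b\ln\det A-\tfrac34\ln\big(1+c^2\lambda_{\max}(A)\big).$$
Since $2bD<1/2$, the function $\Phi$ attains its maximum at some $A\succ0$. Replace $\psi$ by $A^{1/2}\psi$. The first-order condition becomes
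$$\int\frac{\psi\psi^{\mathrm H}}{1+\|\psi\|^2}\,d\gamma=2b\,I.$$
Taking traces shows that $G_0=\{\|\psi\|\le1\}$ has $\gamma(G_0^c)\le4Db$. If $f=u^{\mathrm H}\psi$ and $\gamma(|f|>t)\le b$, then
$$2b\|u\|^2=\int\frac{|f|^2}{1+\|\psi\|^2}\,d\gamma\le t^2+b\|u\|^2.$$
So $|f|\le\|u\|\le t/\sqrt b$ on $G_0$. ∎

The first two steps below do not depend on $\xi$.

*Step 1: paths.* For independent $x_0,a\sim\gamma$, each of the points
$$x_0\cos\frac{\pi l}{2L}+a\sin\frac{\pi l}{2L},\qquad l=0,\dots,L,$$
has law $\gamma$. They all lie in $G_0$ except with probability $4Db(L+1)\le8D/L^2$. Consecutive points are at distance at most $\frac\pi{2L}(\|x_0\|^2+\|a\|^2)^{1/2}$. By Markov's inequality, this exceeds $1$ with probability at most $5D/L^2$.

Let $G_1$ be the set of $a$ for which all the points lie in $G_0$ and all steps have length at most $1$. We can fix $x_0$ so that
$$\gamma(G_1^c)\le13D/L^2.$$
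The set $G_1$ is compact. For $a\in G_1$, let $\Gamma_a:[0,L]\to\mathbb R^m$ be the piecewise linear path through these points. It runs from $x_0$ to $a$, has speed at most $1$, and stays within distance $1$ of $G_0$.

*Step 2: the set $G$.* The complement of $G_1$ is too large for Thm. 5.1, so we pass to the sumset $G=\{4(a+a'):a,a'\in G_1\}$.

Given $x$, and with $y\sim\gamma$, the points $a_\pm=x/8\pm\sqrt{31/32}\,y$ satisfy $4(a_++a_-)=x$. Each lies outside $G_1$ with probability $(\mathsf T1_{G_1^c})(x/\sqrt2)$, where $\mathsf T$ is the Ornstein–Uhlenbeck operator with correlation $1/\sqrt{32}$. If this probability is below $1/2$, then $x\in G$.

Nelson's hypercontractive inequality [22] gives $\|\mathsf Tf\|_{L^{33}(\gamma)}\le\|f\|_{L^2(\gamma)}$. By Markov's inequality,
$$p(G^c)\le2^{33}\gamma(G_1^c)^{33/2}\le(52D/L^2)^{33/2}\le\alpha.$$
The last step amounts to $L^9\ge256\cdot648^4\cdot52^{33/2}D^{47/2}$, which holds by (6).

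Fix Borel maps $a_\pm:G\to G_1$ with $x=4(a_+(x)+a_-(x))$. For instance, take the lexicographically smallest admissible $a_+$.

*Step 3: an approximant with a slowly varying ratio.* Fix $\xi\in U$ and $t>\rho(\xi)$, and write $e=e_\xi$. Choose $v\in V$ such that $E=\{|e-v|>t\}$ has $\gamma(E)\le\beta$.

Since $V$ is invariant under translations, $v_y(x)=v(x+y)\overline{e(y)}$ belongs to $V$. It is within $t$ of $e$ outside $E-y$. For $\|y\|\le2$, inequality (7) gives
$$\gamma(|v_y-v|>2t)\le8\sqrt\beta+\beta\le b.$$
Apply Lemma 5.1 to $v_y-v$. With $\phi_0=v\bar e$ and $\tau=2t/\sqrt b$, the conclusion reads
$$|\phi_0(x+y)-\phi_0(x)|\le\tau\qquad\text{for all }x\in G_0,\ \|y\|\le2.\tag{11}$$

Let $\tilde v\in V$ be the average of $v_y$ over $\|y\|\le1$. Then $\phi=\tilde v\bar e$ is the average of $\phi_0$ over unit balls. By (11), $|\phi-\phi_0|\le\tau$ on $G_0$. The unit ball has surface-to-volume ratio $m$. So (11) and the divergence theorem bound every unit directional derivative of $\phi$ by $m\tau$, at all points within distance $1$ of $G_0$.

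Put $\varepsilon=6LD\tau=12DL^{5/2}t$, and suppose for now that $\varepsilon\le1$. Since $\gamma(G_1)>\beta$, there is a point $a\in G_1\setminus E$, and there $|\phi(a)-1|\le2\tau$. Following $\Gamma_a$ back to $x_0$ gives
$$|\phi(x_0)-1|\le(Lm+2)\tau\le\tfrac12.$$
Divide $\tilde v$ and $\phi$ by $\phi(x_0)$. Then $\phi(x_0)=1$, and the derivative bound becomes $2m\tau$.

*Step 4: Picard iteration.* Regard $e$, $\tilde v$ and $\phi$ as functions of $(a,s)\in G_1\times[0,L]$ by evaluating them at $\Gamma_a(s)$. Then $\partial_s\phi=\bar e\,u$, where
$$u(a,s)=\sum_{l=1}^m(\partial_l\tilde v+j\xi_l\tilde v)(\Gamma_a(s))\ \Gamma_{a,l}'(s).$$
Each function $\partial_l\t v+j\xi_l\tilde v$ is in $V$. Hence $u$ lies in a space of dimension at most $D^2$ that does not depend on $\xi$ or $t$. Moreover, $\int_0^L|u|\,ds\le2Lm\tau\le\varepsilon/3$.

Since $\tilde v=e\phi=e+e\int_0^s\bar e\,u$, the function $e$ is a fixed point of the map
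$$\mathcal Tw=\tilde v-w\int_0^s\bar w\,u.$$
If $\|w-e\|_\infty\le1$, then
$$\|\mathcal Tw-e\|_\infty\le(\|w\|_\infty+1)\,\frac\varepsilon3\,\|w-e\|_\infty\le\varepsilon\|w-e\|_\infty.$$
Consequently $w=\mathcal T^3(0)$ satisfies $\|w-e\|_\infty\le\varepsilon^3$.

If a function lies in a fixed space of dimension $k$, then its image under $\mathcal T$ lies in a fixed space of dimension at most $D+k^2D^2$. This follows by expanding $w$, $\bar w$ and $u$ in bases. Starting from $\mathcal T(0)=\tilde v$, the successive dimensions are at most $D$, $2D^4$ and $5D^{10}$.

Now set $s=L$. We obtain a space $W_1$ of continuous functions on $G_1$, independent of $\xi$ and $t$, with $\dim W_1\le5D^{10}$. It contains a function $w$ with $\sup_{G_1}|e-w|\le\varepsilon^3$.

*Step 5: extension to $G$.* On $G$ we have $e(x)=e(a_+(x))^4\,e(a_-(x))^4$. So $w(a_+)^4w(a_-)^4$ approximates $e$ on $G$ within $(1+\varepsilon^3)^8-1\le255\varepsilon^3$. All such products, extended by zero off $G$, lie in a fixed space $W$ of dimension at most $(5D^{10})^8$. If $\varepsilon>1$, the zero function meets the same bound.

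Let $t\downarrow\rho(\xi)$. The distance to a finite-dimensional space is attained, so the theorem holds with $B=255(12DL^{5/2})^3$. ∎

### 5.3 Proof of Thm. 5.3

*Step 1: frequencies outside $U$.* Write $\omega=\xi+\zeta$ and $x=x'+x''$, with $\xi,x'\in U$ and $\zeta,x''\in U^\perp$. We claim that
$$\rho(\xi)\le\rho(\omega),\qquad\text{and}\qquad\|\zeta\|\le4\rho(\omega)\ \text{ if }\rho(\omega)\le\tfrac14.\tag{12}$$

Let $t>\rho(\omega)$. For some $v\in V$, we have $|e_\xi(x')e_\zeta(x'')-v(x')|\le t$ with $\gamma$-probability at least $1-\beta$. By Fubini's theorem, this remains true for some fixed $x''$. That proves $\rho(\xi)\le t$.

It also remains true for some fixed $x'$. So two independent copies of $e_\zeta(x'')$ are within $2t$ of each other with probability at least $0.8$. On that event their phase difference, which has law $\mathcal N(0,2\|\zeta\|^2)$, lies modulo $2\pi$ in a fixed arc of length at most $2\pi t$. For $\zeta\ne0$, bound (8) gives $0.8\le\sqrt\pi\,t/\|\zeta\|+t$. Hence $\|\zeta\|\le4t$ when $t\le0.3$, and (12) follows.

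*Step 2: decomposition of $h$.* Put $\rho_0=\alpha/(6B\kappa)\le1/4$. Define $q_\omega=0$ if $\zeta=0$. Otherwise, with $u=\zeta/\|\zeta\|$, define
$$q_\omega(x)=e_\xi(x)\,\frac{e_\zeta(x)-1+j\zeta^{\mathrm T}x}{\|\zeta\|^2}=-(u^{\mathrm T}x)^2\int_0^1(1-s)\,e_{\xi+s\zeta}(x)\,ds.\tag{13}$$
Let $\mathcal A$ be the complex absolutely convex hull of $\{e_\omega,q_\omega:\omega\in\Omega\}$. Let $\mathcal W$ be the span of all products of an element of $W$ with an affine function. Then $\dim\mathcal W\le(d+1)D^{O(1)}$.

If $\rho(\omega)>\rho_0$, then $e_\omega\in\rho(\omega)^2\rho_0^{-2}\mathcal A$. If $\rho(\omega)\le\rho_0$, write
$$e_\omega=w_\xi\,(1-j\zeta^{\mathrm T}x)+\|\zeta\|^2q_\omega+(e_\xi-w_\xi)(1-j\zeta^{\mathrm T}x).$$
The first term is in $\mathcal W$. By (12), the second is in $\rho(\omega)^2\rho_0^{-2}\mathcal A$. By (12) and Thm. 5.2, the third has modulus at most $B\rho_0\rho(\omega)^2(1+|\zeta^{\mathrm T}x|)$ on $G$, and $\|\zeta\|\le1$.

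Consider the event
$$p_M(G^c)\le2\alpha,\qquad\sup_{\|u\|=1}p_M(u^{\mathrm T}x)^2\le18.\tag{14}$$
For $M\ge d$, Hoeffding's inequality and the standard norm bound for Gaussian matrices show that it fails with probability at most $e^{-2\alpha^2M}+e^{-M/2}$. On (14), for each $\pi\in\{p,p_M\}$, we have $\pi|a|\le9$ for all $a\in\mathcal A$, and $\pi(1+|\zeta^{\mathrm T}x|)\le6$ for $\|\zeta\|\le1$.

Sum the decompositions with the coefficients $(\theta_\omega-\bar\theta_\omega)/t$. Recall that $\rho=0$ on $S$ and $\mathcal E(\theta)\le\kappa t$. With $\Lambda_0=\kappa/\rho_0^2$, we obtain a function $f\in\mathcal W+\Lambda_0\mathcal A$ such that, on (14),
$$\pi\big(1_G\,|h/t-f|\big)\le6B\rho_0\kappa=\alpha,\qquad\pi\in\{p,p_M\}.\tag{15}$$

*Step 3: a uniform deviation bound.* Let $\varphi(z)=\min(1,|\operatorname{Re}z|)$. We show that on (14), except with probability $e^{-\alpha^2M/2}$,
$$p\,\varphi(f)\le p_M\varphi(f)+\alpha\qquad\text{for all }f\in\mathcal W+\Lambda_0\mathcal A.\tag{16}$$
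The empirical process inequalities used below can be found in [23, 24].

Write $f=w+r$ with $w\in\mathcal W$ and $r\in\Lambda_0\mathcal A$. Let $\hat w$ be $\operatorname{Re}w$ clipped to $[-\Lambda,\Lambda]$, where $\Lambda=144\Lambda_0/\alpha$. The functions $\varphi(w+r)$ and $\varphi(\hat w+r)$ agree wherever $|r|\le\Lambda-1$. So they differ by at most $2|r|/\Lambda$, whose mean under $p$ and under $p_M$ is at most $\alpha/8$.

It therefore suffices to show that
$$X=\sup_{w,r}\ (p-p_M)\,\varphi(\hat w+r)\le\tfrac34\alpha.$$
Let $\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|\frac1M\sum_i\epsilon_if(x_i)|$, with independent uniform signs $\epsilon_i$. Symmetrization and contraction give
$$\mathbb EX\le O\big(\mathfrak R(\{\hat w\})+\Lambda_0\mathfrak R(\mathcal A)\big).$$

For the first term, note that $\hat w=\int_{-\Lambda}^\Lambda(1_{\{\operatorname{Re}w>s\}}-\frac12)\,ds$. The sets $\{\operatorname{Re}w>s\}$ have VC dimension at most $2\dim\mathcal W+1$. Hence
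$$\mathfrak R(\{\hat w\})\le O\big(\Lambda\sqrt{\dim\mathcal W/M}\big).$$

For the second term, the generators of $\mathcal A$ have bounded sub-exponential norms, by (13). If $|\Omega|=N$ and $M\ge\ln(2N)$, Bernstein's inequality gives $\mathfrak R(\mathcal A)\le O(\sqrt{\ln(2N)/M})$.

If $\Omega$ is bounded, (13) lets us use the generators $e_\omega$ and $(u^{\mathrm T}x)^2e_\omega$, with $\|\omega\|\le R$ and $\|u\|=1$. They are $O(1+\|x\|^3)$-Lipschitz in $(u,\omega)$. For $0<\epsilon\le1/2$, apply the finite bound to a net of mesh $\epsilon d^{-3/2}$. When $M\ge H+d\ln(1/\epsilon)$, this gives
$$\mathfrak R(\mathcal A)\le O\Big(\epsilon+\sqrt{(H+d\ln(1/\epsilon))/M}\Big).$$
We take $\epsilon$ to be a small constant multiple of $\alpha/\Lambda_0$.

The numbers $\Lambda_0$, $\Lambda$ and $1/\alpha$ are all $D^{O(1)}$. So in both cases $\mathbb EX\le\alpha/4$ once $C$ is large. The bounded differences inequality then gives $\mathbb P(X>3\alpha/4)\le e^{-\alpha^2M/2}$, which proves (16).

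*Step 4: conclusion.* For large $C$, the events (14) and (16) hold together with probability at least $1-\delta$. The function $\varphi$ is $1$-Lipschitz with values in $[0,1]$. Hence (14)–(16) give
$$p\,\varphi(h/t)\le p\,\varphi(f)+2\alpha\le p_M\varphi(f)+3\alpha\le p_M\varphi(h/t)+6\alpha\le7\alpha.$$
Thus $p(|\operatorname{Re}h|>t)\le7\alpha$. The same argument applies to $jh$ and $jf$, and so $p(|h|>2t)\le14\alpha$. ∎

### 5.4 Combining Thm. 5.1 and Thm. 5.3

Work on the event of Thm. 5.3, and let $\theta$ satisfy (4). Put
$$t_0=\max\{\mathcal E(\theta)/\kappa,\ \eta/\alpha\}.$$
For every $t>t_0$, Thm. 5.3 gives $p(|h|>2t)\le14\alpha$. Thm. 5.1 then gives
$$\mathcal E(\theta)\le8n^2(2Dt+\eta)\le\tfrac34\kappa t\quad\text{and}\quad\|\theta\|_1\ge\|\bar\theta\|_1-4nDt.$$
Letting $t\downarrow t_0$ shows that $\mathcal E(\theta)/\kappa\le\frac34t_0$. Hence $t_0=\eta/\alpha$, and
$$p(|h|>2\eta/\alpha)\le14\alpha,\qquad\|\theta\|_1\ge\|\bar\theta\|_1-4nD\eta/\alpha.$$
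By (6), this implies (5).

If $\eta=0$, the real-analytic function $h$ vanishes on a set of positive measure, and so vanishes identically. Distinct exponentials are linearly independent, so $\theta=\bar\theta$. This proves Thm. 3.2.

For Thm. 3.1, take $J=1$. Apply Thm. 3.2 with failure probability $\delta/N^D$ to each subset of $\Omega$ of size $\min(D,N)$, and increase $C$. ∎

### 5.5 Proof of the Claim in Example 3.1

Take $\Sigma=I$, and list the active frequencies as $\omega_1,\omega_2,\dots$. Draw a centred Gaussian vector $y$ in their span, with variance $(8D^5)^{-2}$ in each direction. Put $s_k=\omega_k^{\mathrm T}y$.

Suppose the coefficients at $\omega_k$ and $\omega_l$ have different phases. Then $s_k-s_l$ has variance at least $1$. By (8), it is within $D^{-2}$ of $2\pi\mathbb Z$ with probability at most $1.2D^{-2}$. There are at most $D^2/2$ such pairs. Also, $\|y\|>2\sqrt D/(8D^5)$ with probability at most $1/4$. Fix a vector $y$ for which none of these events occurs.

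For each such pair, choose an integer $1\le\nu\le2D^2$ with $c=\cos(\nu(s_l-s_k))\le0$. The trigonometric polynomial
$$\pi_{kl}(s)=\Big(\frac{\cos(\nu(s-s_k))-c}{1-c}\Big)^2$$
has values in $[0,1]$. It equals $1$ at $s_k$ and $0$ at $s_l$. Let $\pi_k$ be the product of the $\pi_{kl}$ over all $l$ whose phase differs from that of $k$, and put
$$T(s)=\sum_k\frac{|\bar\theta_{\omega_k}|}{\bar\theta_{\omega_k}}\ \pi_k(s)\prod_{l<k}(1-\pi_l(s)).$$

The weights multiplying the phases are non-negative and sum to $1-\prod_k(1-\pi_k)$. So $|T|\le1$, and all Fourier coefficients of $T$ have modulus at most $1$. At $s_k$ the weights sum to $1$, and only terms with the same phase as $k$ are non-zero.

Therefore $g(\omega)=T(\omega^{\mathrm T}y)$ satisfies (2). Since $T$ has degree at most $4D^4$, it uses the $8D^4+1$ points $ly$ with $|l|\le4D^4$. All of them have norm at most $1$. ∎

### 5.6 Proof of Thm. 3.3

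Index the coordinates by the field $\mathbb F_d$, and write $\chi_I(x)=\prod_{\tau\in I}x_\tau$. Let $\mu_\ell$ be the law of the sign vector
$$s_\tau=(-1)^{c_0+\operatorname{Tr}(c_1\tau+c_2\tau^3+\dots+c_\ell\tau^{2\ell-1})},$$
where $c_0\in\mathbb F_2$ and $c_1,\dots,c_\ell\in\mathbb F_d$ are independent and uniform. Its support has at most $2d^\ell$ points, and the supports are nested in $\ell$.

We have $\mu_\ell\chi_I=0$ whenever $1\le|I|\le2\ell+1$. Otherwise $\sum_{\tau\in I}\tau^k$ would vanish for $k=0$ and for all odd $k<2\ell$. By squaring, it would vanish for all $k\le2\ell$. This contradicts the invertibility of Vandermonde matrices.

Fix $\omega_0\ne0$. For small $\epsilon>0$, put
$$\Omega=\{0,\omega_0\}+\epsilon\operatorname{supp}\mu_{2\ell+1},\qquad S=\{0,\omega_0\}+\epsilon\operatorname{supp}\mu_\ell,$$
and let $\bar\theta$ be the indicator vector of $S$. For $|I|=2\ell+1$, consider the signed measures
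$$\sigma_I^\pm=(1\pm\chi_I)\,\mu_{2\ell+1}-\mu_\ell.$$
They have total mass zero and are non-negative outside $\operatorname{supp}\mu_\ell$. For $|I'|\le2\ell+1$, the integral of $\chi_{I'}$ against $\sigma_I^\pm$ equals $\pm1$ if $I'=I$, and $0$ otherwise. A Taylor expansion therefore gives, for each $x$,
$$\int e_{\epsilon s}(x)\,d\sigma_I^\pm(s)=\pm(-j\epsilon)^{2\ell+1}\chi_I(x)+o(\epsilon^{2\ell+1}).$$

Place these measures on either of the two clusters of $\Omega$, and divide by $\epsilon^{2\ell+1}$. As $\epsilon\to0$, their data vectors converge to
$$\pm j\,\big(\chi_I(x_i)\big)_{i\le M}\qquad\text{and}\qquad\pm j\,\big(e_{\omega_0}(x_i)\chi_I(x_i)\big)_{i\le M}.\tag{17}$$

It suffices to treat $M=\binom d{2\ell+1}$. The monomials $\chi_I$ are linearly independent, so the real square matrix $(\chi_I(x_i))$ is almost surely invertible. Almost surely, no $e_{\omega_0}(x_i)$ is real. Hence the symmetric set (17) spans $\mathbb C^M$ over $\mathbb R$, and its convex hull contains a neighbourhood of the origin.

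This property persists under small perturbations. So we can fix $\epsilon$ such that, with probability at least $1-\delta$, the data vectors of the placed measures positively span $\mathbb C^M$.

On this event, some non-negative combination $\sigma$ of the placed measures has the same data as $\bar\theta$. It has total mass zero and is non-negative outside $S$. For small $t>0$, the vector $\theta=(1-t)\bar\theta+t\sigma$ is therefore non-negative and fits the data. Its norm is $\|\theta\|_1=(1-t)\|\bar\theta\|_1$. ∎
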